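# Overloaded softmax heads on random embeddings discount their counts

Claude

*Autonomous unpublished manuscript*

## Abstract

Ambiguous next-token distributions are hard to learn, and models fail on them by leaking probability outside the true support. Capacity bounds say when this failure must start, but not what the model predicts afterwards. We determine these predictions for a linear softmax head with a bias, trained to optimality on frozen random embeddings with no regularization. The head subtracts an explicit token-dependent discount from the context–token counts. It redistributes the removed mass according to continuation counts, up to token-level noise that averages out. Limited capacity alone therefore produces a form of Kneser–Ney smoothing. We deduce how the leaked mass and the loss depend on the frequency and ambiguity of a context. The results are asymptotic and hold on average over the observed pairs. They cover deterministic sparse count tables with no exceptionally large supports, a logarithmic moment bound on the counts, and token loads that are bounded and stay away from the critical value.

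## 1 Introduction

A language model sees more context–token pairs than it can store, so training must decide where to make errors. Anyone who samples from the model inherits these errors. Zucchet, Lee and Linderman [1] found that they follow a pattern, which they named the curse of ambiguity. At equal frequency, contexts with more plausible continuations have a larger loss, and the failure consists of probability leaking outside the true support. A similar picture, in which a model is the truth mixed with a diffuse background, had been postulated to justify truncation sampling [2].

To explain the curse, [1] studies a linear head on random embeddings. With embedding dimension $h$ and vocabulary size $d$, it stores $hd/k$ distributions of support size $k$, up to logarithmic factors. This leaves open what happens past capacity. Which contexts are sacrificed, how much mass does each lose, and where does that mass go? We answer these questions for the same head, with a bias added:

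> *An overloaded head subtracts a discount from each count and backs off to continuation counts.*

Our contributions, under the assumptions of Section 2, are as follows.

- We determine the learned distribution (Section 3). It follows absolute discounting [3] with Kneser–Ney back-off [4], and the discount of each token solves one scalar equation involving $h$.
- We determine the loss as a function of frequency and ambiguity (Section 4). This gives a formula for the curse of ambiguity.
- We analyze softmax regression with a growing vocabulary and deterministic supports by building nearly matching primal and dual solutions (Appendices A–D).

## 2 Next-token prediction as fitting a table of counts

**From distributions to counts.** There are $n$ contexts and $d$ tokens. The data is a deterministic table $c=(c_{ij})$ with entries in $\{0\}\cup[1,\infty)$ and no zero row or column. A pair $(i,j)$ is *observed* if $c_{ij}>0$, and $N$ is the number of observed pairs. Context $i$ has frequency $f_i=\sum_jc_{ij}$, target $p_{ij}=c_{ij}/f_i$, and support $S_i$ of size $k_i$. Token $j$ follows a set $I_j$ of $m_j$ contexts.

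**The trained head.** The embeddings $e_i\in\mathbb R^h$ are independent and uniform on the sphere of radius $\sqrt h$. Training minimizes
$$\sum_i f_i\,D_{\rm KL}\big(p_i\,\|\,\mathrm{softmax}(We_i+b)\big)$$
over $W\in\mathbb R^{d\times h}$ and $b\in\mathbb R^d$. The bias amounts to one constant embedding coordinate. The infimum need not be attained, but the predictions converge to the same limit $\hat p_i$ along every minimizing sequence (Lemma 4). We call $\hat c_{ij}=f_i\hat p_{ij}$ the *fitted counts*.

**Measuring load.** Define
$$L=\log(n/h),\qquad \alpha_j=2Lm_j/h .$$
We call $\alpha_j$ the *load* of token $j$, and say that $j$ is *overloaded* if $\alpha_j>1$. Load one corresponds to Gardner's capacity for a perceptron with rare positive labels [5].

**Assumptions.** We consider a sequence of tables and a constant $K>1$ such that:

- **(A1)** $h\to\infty$, $L\to\infty$ and $\log(nd)=h^{o(1)}$.
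- **(A2)** $\max_ik_i\le e^{o(L)}N/n$.
- **(A3)** $\sum_{i\in I_j}\log^2c_{ij}\le Km_j$ for every $j$.
- **(A4)** Every load lies in $(0,1-1/K]\cup[1+1/K,K]$. Overloaded tokens are either absent or account for at least $N/K$ observed pairs.

Assumption (A3) allows power-law counts, including those with infinite mean. Assumption (A4) makes the table sparse. The supports need not be random, and the targets need not be uniform. We write $o_P$ for convergence in probability over the embeddings.

## 3 Capacity acts as a discount

Hebbian constructions give the order of the capacity of linear memories [1, 6, 7]. For one-to-one associations with random output embeddings, recent work gives the sharp threshold [8, 9] and the largest fraction of facts that any weights can recall above it [10]. Scaling laws for the total regret of a random-features bigram model are derived in [11]. These results do not describe the probabilities that cross-entropy training assigns to ambiguous contexts. High-dimensional analyses of logistic regression such as [12, 13] do describe the fitted model, for a fixed number of classes.

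### 3.1 The discount of a token

**Intuition.** This paragraph is heuristic. The trained head has maximum entropy among the tables that match the row sums of the data and, for each token, its total count and mean embedding. Suppose it removes mass $r_i\le c_{ij}$ from each observed pair of token $j$. Spreading this mass over all $n$ contexts gains about $L$ nats of entropy per unit. However, the spread mass must keep the mean embedding $\mu=\sum_ir_ie_i/\|r\|_1$. This costs $\|\mu\|^2/2\approx h\|r\|_2^2/(2\|r\|_1^2)$ nats per unit. The net gain is
$$\Phi(r)=L\|r\|_1-\frac{h\|r\|_2^2}{2\|r\|_1}.$$
At fixed $\|r\|_1$, the best $r$ is as flat as possible, so $r_i=\min(c_{ij},D)$ for some level $D$.

**Definition.** Let $M_j(D)=\sum_i\min(c_{ij},D)$ and $V_j(D)=\sum_i\min(c_{ij},D)^2$. The *discount* $D_j$ is zero if $j$ is not overloaded. Otherwise it is the unique solution of
$$\boxed{\ \Psi_j(D):=\frac{hD}{M_j(D)}-\frac{hV_j(D)}{2M_j(D)^2}=L.\ }\tag{1}$$
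By Lemma 5, this solution exceeds one and is bounded in terms of $K$. Set
$$r_{ij}=\min(c_{ij},D_j),\quad R_i=\sum_jr_{ij},\quad M_j=\sum_ir_{ij},\quad R=\sum_jM_j,\quad \pi_j=M_j/R,$$
with $\pi=0$ if $R=0$.

### 3.2 The learned distribution

**Theorem 1 (Learned distribution).** *Assume (A1)–(A4).*

*(a) The observed counts are discounted:*
$$\sum_i\sum_{j\in S_i}\Big(\sqrt{\hat c_{ij}}-\sqrt{(c_{ij}-D_j)_+}\Big)^2=o_P(N).$$

*(b) The removed mass backs off to $\pi$. For every deterministic $\varphi\in[-1,1]^{n\times d}$,*
$$\sum_i\Big|\sum_{j\notin S_i}\varphi_{ij}\,(\hat c_{ij}-R_i\pi_j)\Big|=o_P(N).$$

In this sense, the head predicts
$$\boxed{\ \hat p_{ij}\approx\frac{(c_{ij}-D_j)_+}{f_i}+\frac{R_i}{f_i}\,\pi_j .\ }\tag{2}$$

Part (b) identifies the mass that a typical context gives to any set of unseen tokens chosen in advance. Individual unseen tokens carry large multiplicative noise, which Equation (14) describes.

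**Relation to Kneser–Ney smoothing.** Equation (2) is interpolated Kneser–Ney smoothing with one discount per token. An overloaded token has $m_j\le M_j\le D_jm_j$. Its back-off weight therefore tracks the number of distinct contexts it follows, whatever its raw frequency. The form of $\pi$ comes from matching token marginals, as in [4].

Discounting is known to arise when something is added to maximum likelihood, such as a prior on maximum-entropy weights [14, 15], a Pitman–Yor prior [16], or data noising [17]. Goodman's derivation from an exponential prior [14] is the closest precedent. In Theorem 1 nothing is added. The discount comes from the embedding dimension, and (1) gives its value.

## 4 The price of ambiguity

For an overloaded token, let $T_j=hD_j/M_j$, which lies in $(L,2L)$, and let
$$\lambda_{ij}=T_j\,(1-c_{ij}/D_j)_+ .$$
Set $\lambda_{ij}=0$ for the other tokens.

**Theorem 2 (Loss).** *Assume (A1)–(A4).*

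*(a) For every deterministic set $\mathcal A$ of contexts,*
$$\sum_{i\in\mathcal A}f_i\,D_{\rm KL}(p_i\|\hat p_i)=\sum_{i\in\mathcal A}\sum_jc_{ij}\lambda_{ij}+o_P(NL).$$

*(b) Fix $\epsilon>0$, and let $\mathcal A_\epsilon$ be the set of contexts with $c_{ij}\ge(1+\epsilon)D_j$ for all $j\in S_i$. Then*
$$\sum_{i\in\mathcal A_\epsilon}\Big|f_i\,D_{\rm KL}(p_i\|\hat p_i)-\sum_{j\in S_i}c_{ij}\log\frac{c_{ij}}{c_{ij}-D_j}\Big|=o_P(N).$$

**Frequency and ambiguity trade one for one.** Consider a context of frequency $f$ that is uniform on $k$ tokens sharing the same $D$ and $T$. The leading terms in Theorem 2 read
$$\boxed{\ D_{\rm KL}\approx\begin{cases}-\log(1-Dk/f)&\text{if }f/k>D,\\[2pt] T\,\big(1-f/(Dk)\big)&\text{if }f/k<D.\end{cases}\ }$$
The leaked probability is $\min(1,Dk/f)$. Both depend on the context only through $f/k$. Their level sets are thus straight lines in the plane of log frequency and log ambiguity, which is the shape fitted empirically in [1]. Here the slope is one.

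**Ambiguity is ordered by majorization.** For a general target $p$ on tokens with a common discount, the leaked probability in Theorem 1 is $\sum_j\min(p_j,D/f)$. By a classical criterion [18], this is at least as large for $p$ as for $p'$, for all $f>0$, if and only if $p'$ majorizes $p$. Perplexity respects this order but does not determine the leak.

**The uniform model.** We now specialize to the targets of [1].

**Corollary 3.** *Let the supports be independent uniform $k$-subsets, independent of the embeddings, with all observed counts equal to one. Suppose that $h\to\infty$, $d/k\to\infty$, $\log d=h^{o(1)}$, and $2nk\log(d/k)/(hd)\to\alpha\in(0,\infty)$.*

- *If $\alpha<1$, the average KL divergence is $o_P(1)$.*
- *If $\alpha>1$, it is $(1-1/\alpha+o_P(1))\log(d/k)$, and the average mass on the support is $o_P(1)$.*

*Proof.* Here $L\sim\log(d/k)$. Each $m_j$ is binomial with mean $h^{1-o(1)}$, so Chernoff's bound gives $\max_j|\alpha_j-\alpha|=o_P(1)$. Condition on the supports. If $\alpha<1$, apply Theorem 2(b). If $\alpha>1$, Equation (1) gives $D_j=(1+\alpha_j)/2>1$, and $\lambda_{ij}=L(1-1/\alpha_j)$ on observed pairs. Apply Theorems 1(a) and 2(a). ∎

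Past capacity, the total loss is therefore $(1+o_P(1))hd/2$ below that of uniform guessing. The head retains half a nat per parameter, yet almost every token sampled from it is invalid.

## 5 Discussion

**When to trust the output.** In our regime, the predicted probability of a typical observed pair is reliable when its count is large compared with the discount of its token. Truncating the background does not repair the discounted probabilities. Under a common discount, renormalizing $(c_{ij}-D)_+$ gives a distribution sharper than the target and drops its rarest continuations.

**What the analysis leaves out.** The embeddings are frozen and random, and we prove nothing about trained backbones or finite training time. The errors are averaged over pairs, and we give no finite-size rates. Assumption (A4) excludes tokens of unbounded load, and with them targets that have dense tails. It also excludes tokens near load one, where the discount jumps from zero to at least one.

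**A test for larger models.** Equation (2) predicts that, for each token, a plot of fitted against true counts is a hinge of slope one. The $n$-gram task of [1] has known counts, so it could reveal whether Transformers behave in the same way. We have not run this experiment.

---

# Appendix

## Notation

The letter $C$ denotes constants that depend only on $K$. All estimates are uniform in $i$ and $j$ and hold far enough along the sequence. A quantity is *negligible* if it is $O(L^{-a})$ for every fixed $a$. By (A1), both $e^{-L/C}$ and $h^{-1/C}$ are negligible.

We write $J$ for the set of overloaded tokens and $\bar e_i=(1,e_i)$. We realize $e_i=\sqrt h\,g_i/\|g_i\|$ with independent standard Gaussian vectors $g_i$. For nonnegative numbers and tables,
$$\mathrm{kl}(x,y)=x\log(x/y)-x+y\ \ge(\sqrt x-\sqrt y)^2,\qquad \mathrm{KL}(Q\|P)=\sum_{i,j}\mathrm{kl}(Q_{ij},P_{ij}).$$

## A Reduction to a pair of certificates

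Let $\mathcal M$ be the set of tables $P_{ij}=\exp(a_i+b_j+w_j\cdot e_i)$. Minimizing $\mathrm{KL}(c\|P)$ over the $a_i$ gives the training loss. Call a nonnegative table $Q$ *feasible* if
$$\sum_jQ_{ij}=f_i\ \text{ for all }i,\qquad \sum_iQ_{ij}\bar e_i=\sum_ic_{ij}\bar e_i\ \text{ for all }j.$$

The following identity is classical [19, 20].

**Lemma 4 (Pythagorean identity).** *Every minimizing sequence of $\mathrm{KL}(c\|\cdot)$ in $\mathcal M$ converges to the same feasible table $\hat c$. For every feasible $Q$ and every $P\in\mathcal M$,*
$$\mathrm{KL}(Q\|P)=\mathrm{KL}(Q\|\hat c)+\mathrm{KL}(\hat c\|P).$$

*Proof.* The function $\mathrm{KL}(c\|\cdot)$ is continuous into $[0,\infty]$ and has compact sublevel sets. It therefore has a minimizer $\hat c$ on $\overline{\mathcal M}$. This set is stable under entrywise multiplication by elements of $\mathcal M$, and differentiating in these directions shows that $\hat c$ is feasible.

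For feasible $Q$ we then have $\sum(Q_{ij}-\hat c_{ij})\log P_{ij}=0$. Hence $\mathrm{KL}(Q\|P)-\mathrm{KL}(\hat c\|P)$ does not depend on $P$, and letting $P\to\hat c$ identifies it. Taking $Q=c$ gives the convergence claim. ∎

**Proof strategy.** We build a table $P\in\mathcal M$ and a feasible table $Q$ that are close to each other. Lemma 4 then places $\hat c$ close to both. The work has three parts.

1. We solve a problem for each token separately, which gives $P$ (Appendix B).
2. We show that the mass spread by different tokens averages out within contexts (Appendix C).
3. We correct the remaining constraint violations exactly, which gives $Q$ (Appendix D).

We first state the two results needed for the theorems and prove them afterwards.

**Lemma 5 (The discount).** *There is a constant $\gamma\in(0,1/5)$, depending only on $K$, such that the following holds for $j\in J$.*

*(i) Equation (1) has a unique solution, with $1<D_j\le C$. If $\Psi_j(D)=L+o(L)$, then $D=D_j+o(1)$.*

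*(ii) $0<T_j-L\le(1-5\gamma)L$.*

*(iii) The vector $(r_{ij})_{i\in I_j}$ maximizes $\Phi$ subject to $0\le r_i\le c_{ij}$. The gradient there is $(\lambda_{ij})_{i\in I_j}$, and the maximum is $\sum_ic_{ij}\lambda_{ij}$.*

Write $F(c)=\sum_{i,j}c_{ij}\lambda_{ij}$.

**Proposition 6 (Certificates).** *With probability tending to one, there are $P\in\mathcal M$ and a feasible $Q$ such that:*

*(i) $\mathrm{KL}(Q\|P)=o_P(N)$.*

*(ii) On observed pairs, $c_{ij}-r_{ij}-o(1)\le Q_{ij}\le c_{ij}+o(1)$, and the sum of $|Q_{ij}-c_{ij}+r_{ij}|$ is $o(N)$.*

*(iii) Theorem 1(b) holds with $Q$ in place of $\hat c$.*

*(iv) $\mathrm{KL}(c\|P)=F(c)+o_P(NL)$.*

**Proof of Theorem 1.** Lemma 4 and (i) give $\mathrm{KL}(Q\|\hat c)=o_P(N)$. Hence
$$\sum_{i,j}\big(\sqrt{Q_{ij}}-\sqrt{\hat c_{ij}}\big)^2=o_P(N).$$
Part (a) follows from (ii) and $(\sqrt x-\sqrt y)^2\le|x-y|$.

By (ii) and feasibility, $Q$ has mass $O(N)$ on unobserved pairs. Cauchy–Schwarz then gives $\sum|Q_{ij}-\hat c_{ij}|=o_P(N)$ over these pairs. Part (b) follows from (iii). ∎

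**Proof of Theorem 2.** We proceed in three steps.

**Step 1: The total loss.** Let $\mathcal L(c)=\mathrm{KL}(c\|\hat c)$. Lemma 4 gives $\mathrm{KL}(\hat c\|P)=o_P(N)$. Applying it again with $Q=c$ and using (iv), we obtain
$$\mathcal L(c)=F(c)+o_P(NL).\tag{3}$$

**Step 2: Localizing the loss.** Let $\mathcal U$ be the set of observed pairs with $c_{ij}<D_j$. Fix a deterministic $\mathcal B\subseteq\mathcal U$ and $|s|\le1/2$, and let $c'=c\,(1+s\mathbf 1_{\mathcal B})$.

The table $2c'$ satisfies the assumptions with a larger $K$. Both $\mathcal L$ and $F$ are homogeneous of degree one, so (3) also holds for $c'$. Since $\hat c\in\overline{\mathcal M}$,
$$\mathcal L(c')\le\mathrm{KL}(c'\|\hat c)=\mathcal L(c)+s\sum_{\mathcal B}c_{ij}\log\frac{c_{ij}}{\hat c_{ij}}+\mathrm{KL}(c'\|c),$$
and the last term is $O(N)$.

Next, $r+sc\mathbf 1_{\mathcal B}$ lies between $0$ and $c'$. In a column $j\in J$, its observed entries lie in $[1/2,C]$, so the second derivative of $\Phi$ in $s$ is $O(h)=O(m_jL)$. Lemma 5(iii) gives
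$$F(c')\ge F(c)+s\sum_{\mathcal B}c_{ij}\lambda_{ij}-Cs^2NL.$$

Compare the two bounds for both signs of $s$, and then let $s\to0$. Theorem 1(a) gives $\sum_{\mathcal B}(c_{ij}+\hat c_{ij})=O_P(N)$, so we obtain
$$\sum_{\mathcal B}\mathrm{kl}(c_{ij},\hat c_{ij})=\sum_{\mathcal B}c_{ij}\lambda_{ij}+o_P(NL).$$
Taking $\mathcal B=\mathcal U$ and using (3) shows that the nonnegative terms outside $\mathcal U$ sum to $o_P(NL)$. Taking $\mathcal B=\mathcal U\cap(\mathcal A\times[d])$ proves (a).

**Step 3: Contexts above the discount.** Constants may now depend on $\epsilon$. Let $i\in\mathcal A_\epsilon$ and $j\in S_i$, and drop the indices. By (ii), both $Q$ and $c-D$ are at least $c/C$, and $|c-Q|\le C$. We have
$$\mathrm{kl}(c,\hat c)-\mathrm{kl}(c,Q)=\mathrm{kl}(Q,\hat c)+(c-Q)\log(Q/\hat c).$$
The lower bounds on $Q$ and $c-D$ give
$$|\log(Q/\hat c)|\le C\Big(\mathrm{kl}(Q,\hat c)+\sqrt{\mathrm{kl}(Q,\hat c)}\Big),\qquad |\mathrm{kl}(c,Q)-\mathrm{kl}(c,c-D)|\le C|Q-c+D|.$$
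Hence the sum of $|\mathrm{kl}(c,\hat c)-\mathrm{kl}(c,c-D)|$ over these pairs is $o_P(N)$.

By Theorem 1(b), the unobserved pairs of context $i$ contribute $R_i=\sum_{j\in S_i}D_j$, with total absolute error $o_P(N)$. Since $\mathrm{kl}(c,c-D)+D=c\log\frac{c}{c-D}$, part (b) follows. ∎

## B Theoretical results regarding a single token

We fix a token and drop the index $j$ where possible. Sums run over its $m$ contexts.

### B.1 The discount equation

**Proof of Lemma 5.** Let $u_i=\min(1,c_i/D)$ and $s=\#\{i:c_i>D\}$. Then
$$\frac{h}{2\sum u_i}\ \le\ \Psi(D)=\frac{h\sum u_i(2-u_i)}{2(\sum u_i)^2}\ \le\ \frac{hm}{2(\sum u_i)^2}.\tag{4}$$
So $\Psi$ is continuous, equals $L/\alpha<L$ for $D\le\min_ic_i$, and tends to infinity. Between breakpoints we have $M'=s$, $V'=2Ds$ and $V\ge sD^2$. Therefore
$$\Psi'=\frac{h(M^2-2DsM+Vs)}{M^3}\ge\frac{h(M-Ds)^2}{M^3}\ge\frac{h(m-s)^2}{M^3}.$$
This gives a unique solution, and it exceeds one.

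Consider the interval on which $L/\sqrt\alpha\le\Psi\le2L$. On it, $D>1$, and (4) gives
$$m/(2K)\le\textstyle\sum u_i\le m\alpha^{-1/4}.$$
By (A3), $\sum u_i\le m/\sqrt D+4Km/\log^2D$, so $D\le C$. Since $s\le\sum u_i$, we get $\Psi'\ge L/C$ on this interval. This proves (i).

At the solution, set $q=\sum u_i^2/\sum u_i\in(0,1]$. Equation (1) reads $T(1-q/2)=L$, so $0<T-L\le qL$. Since $u_i\ge1/D$,
$$1-q\ge\frac1m\sum u_i(1-u_i)\ge\frac{1-\alpha^{-1/4}}{D}\ge\frac1C.$$
This proves (ii).

Finally, $\Phi$ is concave on the positive orthant and homogeneous of degree one. At $r_i=\min(c_i,D)$, Equation (1) gives $\partial_i\Phi=T(1-r_i/D)=\lambda_i$. This is nonnegative and vanishes unless $r_i=c_i$, so $r$ is a maximizer. Euler's identity gives the value. ∎

### B.2 Context weights and Gram matrices

Let $\rho_i=R_i/R$, or $\rho_i=1/n$ if $J$ is empty, and let $\rho_i'=\rho_i+1/(nL)$. If $J$ is nonempty, then $m_j\le M_j\le Cm_j$ for $j\in J$, and $N/K\le R\le CN$. By (A2), $\rho_i\le e^{o(L)}/n$. It follows that
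$$L_i:=-\log(h\rho_i')=L+o(L),\qquad \max\Big\{\rho(I_j),\ \pi(S_i),\ h\sum_{l=1}^n\rho_l^2\Big\}\le e^{-L+o(L)}.\tag{5}$$

Let $\Gamma=(e_i\cdot e_l/h)_{i,l\in I_j}$, and let $\mathcal G_j$ be the event $\|\Gamma-I\|\le C/\sqrt L$. The singular values of an $m\times h$ standard Gaussian matrix lie within $\sqrt m+t$ of $\sqrt h$ with probability at least $1-2e^{-t^2/2}$ [21, Corollary 5.35]. Take $t=\sqrt{2h/L}$ and normalize the rows. A union bound shows that all the events $\mathcal G_j$ hold with probability tending to one.

Our primal table will be
$$P_{ij}=\rho_i'\exp(w_j\cdot e_i+b_j),$$
where $(w_j,b_j)$ depends only on $(e_i)_{i\in I_j}$. For fixed $w$ we have $\mathbb E\,e^{w\cdot e_i}\le e^{\|w\|^2/2}$. Therefore
$$\mathbb E\Big[\sum_{i\notin I_j}P_{ij}\ \Big|\ (e_i)_{i\in I_j}\Big]\le(1+1/L)\,e^{b_j+\|w_j\|^2/2}.\tag{6}$$

### B.3 Tokens below capacity

**Lemma 7.** *For $j\notin J$, on $\mathcal G_j$, there are $w$ and $b$ with $P_i=c_i$ for all $i\in I_j$ and $e^{b+\|w\|^2/2}=o(m)$.*

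*Proof.* Let $t=h/m=2L/\alpha$ and $b=\log n-t$. Take the minimum-norm solution of
$$w\cdot e_i=t+\log c_i-\log(n\rho_i'),\qquad i\in I_j.$$
Then $P_i=c_i$. By (A3) and (5), $\|w\|^2=(1+o(1))mt^2/h=(1+o(1))t$. Since $n=mte^L$ and $L\le(1-1/K)t/2$,
$$e^{b+\|w\|^2/2}\le mt\,e^{-t/(2K)+o(t)}=o(m).\qquad∎$$

### B.4 Overloaded tokens

**Lemma 8.** *There is a deterministic $\eta\to0$ with the following property. For $j\in J$, on $\mathcal G_j$, there are $w$, $b$ and a vector $\tilde r$ depending only on $\Gamma$ such that, with $\tilde M=\sum\tilde r_i$ and $\mu=\sum\tilde r_ie_i/\tilde M$:*

*(i) $|\tilde r_i-r_i|\le\eta r_i$, $\tilde r_i\le c_i$ and $e^{b+\|w\|^2/2}=(1+o(1))M$. Both $\|w\|^2$ and $\|\mu\|^2$ equal $2(T-L)+o(L)$.*

*(ii) $\mathbb E[\mathbf 1_{\mathcal G_j}\|\mu-w\|^2]=o(1)$ and $\mathbb E[\mathbf 1_{\mathcal G_j}\sum\mathrm{kl}(c_i-\tilde r_i,P_i)]=o(m)$.*

*(iii) $\sum|\log(c_i/P_i)|=O(mL)$ and $\sum\mathrm{kl}(c_i,P_i)=\sum c_i\lambda_i+o(mL)$.*

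*Proof.* We replace the unobserved contexts by their Gaussian average, solve the resulting problem, and clip its residuals.

**Step 1: The averaged problem.** Let $(w,b)$ minimize
$$\sum_i\big[\rho_i'e^{w\cdot e_i+b}-c_i(w\cdot e_i+b)\big]+e^{b+\|w\|^2/2}.$$
The objective is strictly convex, and it grows quadratically in $w$ once $b$ is eliminated. The minimizer therefore exists and is unique.

Put $r_i^*=c_i-P_i$ and $M^*=e^{b+\|w\|^2/2}$. By uniqueness, $r^*$ depends only on $\Gamma$. Stationarity gives
$$\sum r_i^*=M^*,\qquad \sum r_i^*e_i=M^*w.$$
Set $\kappa=h/M^*$, $x=\kappa r^*$, $z=(\Gamma-I)x$ and $\sigma=\|w\|$. Then $\sum x_i=h$, $w\cdot e_i=x_i+z_i$ and $h\sigma^2=x^\top\Gamma x$. Taking logarithms in the definition of $P_i$ gives
$$x_i+z_i=\sigma^2/2+L_i+\log(\kappa c_i-x_i).\tag{7}$$
Since $m$ is of order $h/L$, on $\mathcal G_j$ we also have
$$\|x\|^2=(1+o(1))h\sigma^2,\qquad \sigma^2\ge(1-o(1))h/m,\qquad \|z\|\le C\sigma\sqrt m.$$

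**Step 2: A priori bounds.** Multiply (7) by $x_i$ and sum, using $x\log(a-x)\le x\log a$ for $a>0$ and $x<a$. This gives
$$h\sigma^2/2\le h(L+\log\kappa)+\sum x_i(L_i-L+\log c_i).$$
By Cauchy–Schwarz and (A3), the last sum is $h\sigma\cdot o(\sqrt L)$. Hence $\sigma^2\le4(L+\log_+\kappa)$.

If $x=a'+\log(a-x)$, then
$$-1\le x-\min(a,a')\le\log_+(a-a').\tag{8}$$
To check this, note that $y=a-x$ solves $y+\log y=a-a'$, and separate the cases $y\le1$ and $y>1$.

Let $T^*=L+\sigma^2/2$. Apply the lower bound in (8) to (7) and average over $i$:
$$h/m\ge\min(\kappa,T^*)-o(L)-C\sigma.$$
If $\kappa\ge T^*$, this implies $h/m\ge(1-o(1))(L+h/(2m))$, because $\sigma\to\infty$. That contradicts $\alpha\ge1+1/K$. So $\kappa<T^*\le3L+2\log_+\kappa$, and both $\kappa$ and $\sigma^2$ are $O(L)$.

**Step 3: Identifying the discount.** Let $\omega_i=2|z_i|+\log c_i$, so that $\|\omega\|^2=O(mL)=O(h)$. Let $D^*=T^*/\kappa$. Equations (7) and (8) give
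$$|x_i-\kappa\min(c_i,D^*)|\le o(L)+\omega_i.$$
The right-hand side has Euclidean norm $o(L)\sqrt m$. Therefore
$$\kappa M(D^*)=(1+o(1))h,\qquad \sigma^2=\kappa^2V(D^*)/h+o(L).$$
It follows that $\Psi(D^*)=T^*-\sigma^2/2+o(L)=L+o(L)$. Lemma 5 gives $D^*=D+o(1)$, and hence $M^*\sim M$, $\kappa\sim T/D$ and $T^*\sim T$.

Choose a deterministic $\varepsilon\to0$, with $\varepsilon\ge L^{-1/4}$, that dominates the $o(1)$ terms so far. Using (7) once more, we obtain
$$|r_i^*-r_i|\le\varepsilon+C\omega_i/L,\qquad \log(c_i/P_i)=\lambda_i+O(\varepsilon L+\omega_i).\tag{9}$$

If $c_i\le D$, then $\mathrm{kl}(c_i,P_i)=c_i\lambda_i+O(\varepsilon L+\omega_i)$. If $c_i>D$, then
$$\mathrm{kl}(c_i,P_i)\le r_i^*\log(c_i/P_i)\le C(1+\omega_i/L)(\varepsilon L+\omega_i).$$
Summing these bounds and the second estimate in (9) proves (iii).

**Step 4: Clipping.** Let $\eta=\sqrt\varepsilon$, and let $\tilde r_i$ be the projection of $r_i^*$ onto $[(1-\eta)r_i,(1+\eta)r_i]$. Since $r_i^*<c_i$, we have $\tilde r_i\le c_i$.

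Call an entry *clipped* if $\tilde r_i\ne r_i^*$. By (9) and $r_i\ge1$, a clipped entry satisfies
$$\omega_i\ge\eta L/C,\qquad |\tilde r_i-r_i^*|\le C\omega_i/L.$$
Let $\Omega$ be the sum of $\omega_i^2$ over the clipped entries. Then $\Omega=O(h)$, and we now show that it is much smaller on average.

Let $\zeta=L(\Gamma-I)r$. Given $e_i$, the entry $\zeta_i$ is a sum of independent centered sub-Gaussian terms with total variance proxy $O(L^2m/h)$. Hence $\mathbb E\zeta_i^4=O(L^2)$. Writing $r^*=r+(r^*-r)$ gives $\omega_i\le C|\zeta_i|+\omega_i'$, where
$$\|\omega'\|^2\le C\big(L\|r^*-r\|^2+m\big)=O(\varepsilon^2h).$$
On a clipped entry, either $\omega_i\le2\omega_i'$ or $\omega_i^2\le C\zeta_i^4/(\eta L)^2$. Therefore
$$\mathbb E[\mathbf 1_{\mathcal G_j}\Omega]=O(\varepsilon^2h+m/\eta^2)=O(\varepsilon^2h).$$

We have $\tilde M(\mu-w)=\sum(\tilde r_i-r_i^*)(e_i-w)$ and $\|\tilde r-r^*\|\le C\sqrt\Omega/L$. Hence $\|\mu-w\|^2\le C\Omega/h$. This completes (i) and gives the first half of (ii).

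Finally, $\mathrm{kl}(c_i-\tilde r_i,P_i)$ vanishes on unclipped entries. On clipped entries, (9) gives
$$\mathrm{kl}(c_i-\tilde r_i,P_i)\le|\tilde r_i-r_i^*|\,\big(1+\log_+(c_i/P_i)\big)\le C\omega_i^2/(\eta L).$$
The expected sum is $O(\varepsilon^2m/\eta)=o(m)$. ∎

## C Theoretical results regarding interactions between tokens

Assume that $J$ is nonempty, and let $\tau=L^{-2}$. For $j\in J$, put $v_j=\mu_j/(1-\tau)$ on $\mathcal G_j$, and $v_j=w_j=0$ otherwise. Lemmas 5 and 8 give
$$\|v_j\|^2/2\le(1-4\gamma)L,\qquad \mathbb E\|v_j-w_j\|^2=o(1).\tag{10}$$
The first bound plays the role of the high-temperature condition in the random energy model [22].

Define the tilt $\Lambda_j(g)=\exp(v_j\cdot g-\|v_j\|^2/2)$, the cap $\Lambda^*=e^{(1-3\gamma)L}$, and
$$G_{ij}=\Lambda_j(g_i)\,\mathbf 1[\Lambda_j(g_i)\le\Lambda^*]\,\mathbf 1[i\notin I_j],\qquad \xi_{ij}=G_{ij}\,(1,e_i-v_j)-(1,e_i).$$

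**Lemma 9 (Decoupling).** *For every deterministic $\varphi\in[-1,1]^{n\times d}$,*
$$\Delta(\varphi):=\sup_{\|a_j\|\le1}\ \sum_i\rho_i\Big|\sum_{j\in J}\pi_j\varphi_{ij}\,a_j\cdot\xi_{ij}\Big|=o_P(L^{-6}).$$

We use symmetrization and contraction [23, Lemma 6.3 and Theorem 4.12] in the following form. Let the $X_i$ be independent integrable random vectors, let $a$ range over a bounded set, and let $H$ be 1-Lipschitz with $H(0)=0$. With independent uniform signs $\epsilon_i$,
$$\mathbb E\sup_a\Big|\sum_i\rho_i\big(H(a\cdot X_i)-\mathbb EH(a\cdot X_i)\big)\Big|\le4\,\mathbb E\sup_a\Big|a\cdot\sum_i\rho_i\epsilon_iX_i\Big|.\tag{11}$$

*Proof of Lemma 9.* In Steps 2 and 3 we replace $e_i$ by $g_i$ in $\xi_{ij}$. Step 4 undoes this.

**Step 1: Most tilts are nearly orthogonal.** Draw $j,j'$ independently from $\pi$, and let $\epsilon_0=e^{-\gamma L}+h^{-1/4}$. We claim that
$$\mathbb P(|v_j\cdot v_{j'}|>\epsilon_0)\le e^{-(1-2\gamma)L}.\tag{12}$$
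Let $\Pi$ be the projection onto the span of $(e_i)_{i\in I_j\cap I_{j'}}$. Using $\mathcal G_j$ and averaging over $j'$,
$$\mathbb E_{j'}\|\Pi v_j\|^2\le\frac2h\sum_{i\in I_j}\pi(S_i)(v_j\cdot e_i)^2\le4\|v_j\|^2\max_i\pi(S_i)\le e^{-L+o(L)}.$$
By symmetry and Markov's inequality, $|\Pi v_j\cdot\Pi v_{j'}|$ exceeds $e^{-\gamma L}$ with probability at most $e^{-(1-\gamma)L+o(L)}$.

Now condition on $(e_i)_{i\in I_{j'}}$. Apply to $(e_i)_{i\in I_j\setminus I_{j'}}$ a rotation that fixes the range of $\Pi$ pointwise. This preserves their law and the Gram matrix of $I_j$, and it rotates $v_j$. So $(I-\Pi)v_j$ is rotation invariant in a space of dimension at least $h/2$. Its inner product with $v_{j'}$ exceeds $h^{-1/4}$ in absolute value with probability at most $2e^{-\sqrt h/(16L^2)}\le e^{-L}$. This proves (12).

**Step 2: A fresh embedding averages the tilts.** Fix vectors $v_1,\dots,v_s$ obeying the norm bound in (10). Call $(l,l')$ *bad* if $|v_l\cdot v_{l'}|>\epsilon_0$, and let $\chi$ be the fraction of bad pairs among all $s^2$ pairs. For a standard Gaussian $g$ and $\|a_l\|\le1$, let
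$$Y_l=a_l\cdot\big[\Lambda_l(g)\mathbf 1[\Lambda_l(g)\le\Lambda^*]\,(1,g-v_l)-(1,g)\big].$$
Weighting by $\Lambda_l$ shifts the mean of $g$ to $v_l$. Hence $\mathbb EY_l^2\le4\Lambda^*$, which also bounds $|\mathbb EY_lY_{l'}|$ for bad pairs.

For the other pairs, first ignore the cap. Write $v,v'$ for the two vectors. By Gaussian shifts, the expected outer product of the two bracketed vectors is
$$(e^{v\cdot v'}-1)\begin{pmatrix}1&v^\top\\ v'&I\end{pmatrix}+e^{v\cdot v'}\begin{pmatrix}0&0\\0&v'v^\top\end{pmatrix}.$$
The first matrix has negligible norm.

Restoring the cap changes $\mathbb EY_lY_{l'}$ negligibly. Indeed, after a shift by $v$ or by $v+v'$, the variable $\log\Lambda_l$ is Gaussian with mean at most $(1-4\gamma)L+1$ and variance at most $2L$. It exceeds $\log\Lambda^*$ with probability at most $e^{-L/C}$. The same holds for $\Lambda_{l'}$. The affine factors have moments polynomial in $L$, so Cauchy–Schwarz applies.

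For the second matrix, let $a_l'$ denote the last $h$ coordinates of $a_l$. Then
$$\frac1{s^2}\sum_{l,l'}|a_l'\cdot v_{l'}|\,|a_{l'}'\cdot v_l|\le\Big\|\frac1s\sum_lv_lv_l^\top\Big\|\le\Big(\frac1{s^2}\sum_{l,l'}(v_l\cdot v_{l'})^2\Big)^{1/2}\le\epsilon_0+2L\sqrt\chi.$$
Uniformly in the $a_l$, we conclude that
$$\mathbb E\Big(\frac1s\sum_lY_l\Big)^2\le4\Lambda^*\chi+CL\sqrt\chi+\text{negligible}.$$

**Step 3: Sampling tokens creates independence.** We use Maurey's sampling argument [24]. Draw $s=\lceil e^{(1-\gamma)L}\rceil$ tokens $j_l$ independently from $\pi$. By Jensen's inequality,
$$\mathbb E\Delta(\varphi)\le\mathbb E\sup_{\|a_l\|\le1}\sum_i\rho_i\Big|\frac1s\sum_l\varphi_{ij_l}\,a_l\cdot\xi_{ij_l}\Big|.$$
By (12), $\mathbb E\chi\le2e^{-(1-2\gamma)L}$, so the bound of Step 2 has negligible expectation. By (5), the set $\mathcal I=\bigcup_lI_{j_l}$ has negligible $\rho$-mass.

Condition on the sample and on $(g_i)_{i\in\mathcal I}$. The $v_{j_l}$ are then fixed, and the remaining $g_i$ are independent Gaussians. Apply (11) with $H=|\cdot|$ to the sum over $i\notin\mathcal I$. Step 2 controls the mean of each term. By (5), the right-hand side of (11) is at most
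$$C\Big(h\Lambda^*\sum_i\rho_i^2\Big)^{1/2}\le e^{-\gamma L}.$$

For the contexts in $\mathcal I$ we treat one token at a time. Fix any $j\in J$ and any set $\mathcal I$ chosen independently of the embeddings. Conditioning on $(g_i)_{i\in I_j}$ for the first term below, (11) gives
$$\mathbb E\sup_{\|a\|\le1}\sum_{i\in\mathcal I}\rho_i\Big(G_{ij}|a\cdot(1,g_i-v_j)|+|a\cdot(1,g_i)|\Big)\le2\rho(\mathcal I)+e^{-\gamma L}.\tag{13}$$
So the Gaussian version of $\Delta(\varphi)$ has negligible expectation.

**Step 4: Back to the sphere.** The two versions of $\xi_{ij}$ differ by
$$(G_{ij}-1)\big(\sqrt h/\|g_i\|-1\big)\,(0,g_i).$$
With probability tending to one, the middle factor is $O(\sqrt{\log n/h})$ for all $i$, which is negligible. By (13) with $\mathcal I=[n]$, the remaining factors contribute $O_P(\sqrt L)$ to $\Delta(\varphi)$. ∎

## D Construction of the certificates

**Proof of Proposition 6.** Define $P$ by Lemmas 7 and 8. For $j\notin J$, set $Q_{ij}=c_{ij}$. By (6) and Lemma 7, these columns contribute $o_P(N)$ to both $\mathrm{KL}(Q\|P)$ and $\mathrm{KL}(c\|P)$. This settles the case of empty $J$. From now on, $j$ ranges over $J$.

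For a unit vector $a$, the variable $a\cdot\bar e_i$ has second moment one and bounded fourth moment. By the Paley–Zygmund inequality, $\mathbb E\min(|a\cdot\bar e_i|,1)\ge1/C$. Let $\delta=L^{-3}$. Let $\mathcal W$ be the event that all the $\mathcal G_j$ hold, that $\Delta:=\Delta(\mathbf 1)\le\delta^2/4$, and that
$$\inf_{\|a\|=1}\sum_i\rho_i\min(|a\cdot\bar e_i|,1)\ge1/C.$$
By Lemma 9, (11) and (5), $\mathbb P(\mathcal W)\to1$. We work on $\mathcal W$.

**Step 1: Selecting columns.** We will remove $\theta_j\tilde r_{ij}$ from each observed pair and spread it using $G_{ij}$. The factor $\theta_j$ switches off the few columns whose constraints would be badly violated.

Put $\tilde R=\sum_j\tilde M_j$ and $\tilde\pi_j=\tilde M_j/\tilde R\le2\pi_j$. Let $\Theta$ be the compact convex set of $\theta\in[0,1]^J$ with $\vartheta:=\sum_j\theta_j\tilde\pi_j\ge1-\delta$. For $\theta\in\Theta$, define
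$$\nu_i=\frac1{\tilde R}\sum_j\theta_j\tilde r_{ij},\qquad Z_i=\sum_j\tilde\pi_jG_{ij},\qquad t_i=\frac{(1-\tau)\nu_i}{\max(1,Z_i)},\qquad E_j=\sum_it_i\xi_{ij}.$$
Here $\tilde r_{ij}=0$ on unobserved pairs. We have $t_i\le\nu_i\le(1+3\eta)\rho_i$ and $\sum_i\nu_i=\vartheta$. The definition of $\Delta$ gives, for every $\theta\in\Theta$,
$$\sum_j\tilde\pi_j\|E_j\|\le4\Delta\le\delta^2,\qquad \sum_i\rho_i|Z_i-1|\le2\Delta.$$

The continuous map $\theta\mapsto\big((1-\|E_j\|/\delta)_+\big)_j$ therefore sends $\Theta$ to itself. By Brouwer's theorem it has a fixed point, which we use from now on. Call $j$ *active* if $\theta_j>0$. Active columns satisfy $\|E_j\|<\delta$. Moreover, $\sum_it_i=1-\tau+O(\delta)$.

**Step 2: Matching the row sums.** Define
$$\beta_i=\frac1\vartheta\Big(\nu_i-t_i\sum_j\theta_j\tilde\pi_jG_{ij}\Big).$$
Then $\tau\nu_i\le\beta_i\le2\rho_i$. For active $j$, the first coordinate of $E_j$ gives $\sum_it_iG_{ij}=1-\tau+O(\delta)$. Hence $\sum_i\beta_i=O(\tau)$.

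**Step 3: Matching the column moments.** For active $j$, let
$$u_j=(1,\mu_j)-\sum_i(t_iG_{ij}+\beta_i)\,\bar e_i.$$
Since $\|E_j\|<\delta$ and $(1-\tau)v_j=\mu_j$,
$$\sum_it_iG_{ij}\bar e_i=\sum_it_i\bar e_i+(0,\mu_j)+O(\delta\sqrt L).$$
So all the $u_j$ lie within $O(\delta\sqrt L)$ of a common vector. The definitions of $\nu$, $\mu_j$ and $\beta$ also give $\sum_j\theta_j\tilde\pi_ju_j=0$. Therefore $\|u_j\|=O(\delta\sqrt L)$.

The convex set $\{\sum_i\psi_i\bar e_i:|\psi_i|\le\nu_i\}$ has support function $\sum_i\nu_i|a\cdot\bar e_i|$. This is at least $1/C$ on unit vectors, by the definition of $\mathcal W$ and because $\|\nu-\rho\|_1=o(1)$. The set thus contains the ball of radius $1/C$ about the origin. We can therefore choose $\psi_{ij}$ with
$$\sum_i\psi_{ij}\bar e_i=u_j,\qquad |\psi_{ij}|\le C\delta\sqrt L\,\nu_i.$$
Subtract from $\psi_{ij}$ its average over $j$ with weights $\theta_j\tilde\pi_j/\vartheta$. This preserves both properties, with a larger $C$, and ensures $\sum_j\theta_j\tilde\pi_j\psi_{ij}=0$. Since $\delta\sqrt L=o(\tau)$, we have $|\psi_{ij}|\le\beta_i$.

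Now set
$$A_{ij}=\theta_j\tilde M_jt_iG_{ij},\qquad B_{ij}=\theta_j\tilde M_j(\beta_i+\psi_{ij}),\qquad Q_{ij}=c_{ij}-\theta_j\tilde r_{ij}+A_{ij}+B_{ij},$$
with $A_{ij}=B_{ij}=0$ for inactive $j$. The table $Q$ is nonnegative. In row $i$, the removed and added masses both equal $\tilde R\nu_i$. In column $j$, the removed and added moments both equal $\theta_j\tilde M_j(1,\mu_j)$. So $Q$ is feasible.

We record that $\sum A_{ij}=(1+o(1))R$, that $\sum B_{ij}=O(\tau R)$, and that $B_{ij}\le2\tilde M_j\beta_i\le CM_j\rho_i\le\delta$.

**Step 4: Properties (ii)–(iv).** On observed pairs, $A_{ij}=0$ and
$$Q_{ij}=c_{ij}-\tilde r_{ij}+X_{ij},\qquad X_{ij}=(1-\theta_j)\tilde r_{ij}+B_{ij}\le C(1-\theta_j)+\delta.$$
Since $\sum_j(1-\theta_j)m_j=O(\delta N)$, property (ii) follows.

On unobserved pairs, $A_{ij}\le(1+C\eta)M_j\rho_iG_{ij}$, while $\sum M_j\rho_iG_{ij}\le(1+\Delta)R$. Comparing total masses and using $M_j\rho_i=R_i\pi_j$, we get
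$$\sum_i\sum_{j\notin S_i}\big|Q_{ij}-R_i\pi_jG_{ij}\big|=o(N).\tag{14}$$
The sum in (iii) is therefore at most $o(N)+R\Delta(\varphi)+R\max_i\pi(S_i)=o_P(N)$.

Property (iv) follows from Lemma 8(iii), because (6) shows that $P$ has mass $O_P(N)$ on unobserved pairs.

**Step 5: The gap on observed pairs.** By convexity in the first argument,
$$\mathrm{kl}(x+x',y)\le\mathrm{kl}(x,y)+x'\log_+\frac{x+x'}{y}\qquad(x,x'\ge0).\tag{15}$$
Apply this with $x=c_{ij}-\tilde r_{ij}$ and $x'=X_{ij}$, noting that $Q_{ij}\le2c_{ij}$. By Lemma 8(ii), the first terms have expected sum $o(N)$. By Lemma 8(iii), the second terms sum to at most
$$C\sum_j(1-\theta_j+\delta)\,m_jL=O(\delta NL)=o(N).$$

**Step 6: The gap on unobserved pairs.** Let $A^0_{ij}=(1+C\eta)M_j\rho_i\Lambda_j(g_i)\ge A_{ij}$. By (15),
$$\mathrm{kl}(Q_{ij},P_{ij})\le A^0_{ij}\log_+\frac{A^0_{ij}}{P_{ij}}+B_{ij}\log_+\frac{Q_{ij}}{P_{ij}}+(P_{ij}-A_{ij}).$$
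We bound the expectation of each of the three sums on $\mathcal W$. For $i\notin I_j$, the vector $g_i$ is independent of $(w_j,b_j,v_j)$.

For the first sum, Lemma 8(i) and $\rho_i\le\rho_i'$ give
$$\log\frac{A^0_{ij}}{P_{ij}}\le o(1)+(v_j-w_j)\cdot(g_i-v_j)+\tfrac12\|v_j-w_j\|^2+w_j\cdot(g_i-e_i).$$
Weighting by $\Lambda_j$ gives $g_i$ the law $\mathcal N(v_j,I)$. Under this law, $\mathbb E|w_j\cdot(g_i-e_i)|=O(L/\sqrt h)$. By (10), the first sum has expectation $o(R)$.

For the second sum, the cap gives $\log_+(Q_{ij}/P_{ij})\le CL+|w_j\cdot e_i|$. The sum is therefore at most
$$C\tau LR+C\sum_jM_j\sum_{i\notin I_j}\rho_i\big(|w_j\cdot e_i|-L\big)_+.$$
Since $\mathbb E(w_j\cdot e_i)^4=O(L^2)$, its expectation is $O(R/L)$.

For the third sum, (6) and Lemma 8(i) bound the expected mass of $P$ by $(1+o(1))R$. On $\mathcal W$, the mass of $A$ is $(1+o(1))R$, and $\mathbb P(\mathcal W)\to1$. The third sum thus has expectation at most $o(R)$.

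Combining Steps 5 and 6 with the columns outside $J$ gives $\mathbb E[\mathbf 1_{\mathcal W}\,\mathrm{KL}(Q\|P)]=o(N)$. Since $\mathrm{KL}(Q\|P)\ge0$, Markov's inequality proves (i). ∎
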